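\documentclass[letterpaper,11pt]{article}
\title{Matroids and Revenue Monotonicity\\ in Pareto-Optimal Auctions with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[top=1.2truein,bottom=1.2truein,left=1truein,right=1truein]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem*{claim}{Claim}

\newcommand{\REV}{\mathrm{REV}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cI}{\mathcal I}
\newcommand{\tI}{\tilde{\mathcal I}}
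\newcommand{\xf}{x^{\rm f}}
\newcommand{\pf}{\pi^{\rm f}}

\begin{document}
\maketitle

\begin{abstract}
Without budgets, adding bidders never lowers the revenue of the VCG mechanism in a polymatroid market. This study determines, for every such market, how much of this property survives when bidders have public budgets. Goods are divisible, the polymatroid constrains classes of bidders, and a new bidder may join any class. We consider all deterministic auctions that are truthful, individually rational, and Pareto optimal, and that never pay bidders. Suppose that the polymatroid is a matroid, up to scaling of its components, and let $c$ be the size of the largest circuit that bidders can form. Then new bidders reduce the revenue of the polyhedral clinching auction by a factor of at most $12(c-1)$, and do not reduce it when $c=2$. No auction of the above kind guarantees a factor below $c-1$. In every other polymatroid market, one new bidder can reduce the revenue of any such auction by an unbounded factor. Pareto optimality is essential here. We give a truthful auction for every polymatroid in which both revenue and liquid welfare are monotone. It obtains half of the optimal liquid welfare, and no deterministic truthful auction that allocates the whole supply and has monotone liquid welfare guarantees more, even for one good.
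\end{abstract}

\section{Introduction}
\textit{Clinching auctions} are the standard way to sell to bidders with budgets. \citet{DLN2012} adapted the ascending auction of \citet{A2004} to public budgets and obtained \textit{incentive compatibility} (IC), \textit{individual rationality} (IR), and \textit{Pareto optimality} (PO). \citet{GMP2015} extended this construction to \textit{polymatroids}, which describe ad auctions with many keywords and slots, bandwidth markets, and spanning tree auctions.

A seller who runs such an auction would like to know that attracting more bidders does no harm. This matters especially in \textit{auctions in social networks}, which are designed to recruit new participants \citep{XSK2022}. Without budgets, polymatroid markets are safe: bidders are substitutes, so the revenue of the VCG mechanism is monotone in the set of bidders \citep{AM2002,DRS2012}. \citet{S2025} raised the question for budgets. For one divisible good and equal budgets, that paper proves that revenue and \textit{liquid welfare} (LW) are both monotone. For unequal budgets, it shows that LW is not monotone and leaves revenue open. It also asks what revenue guarantees are available in asymmetric settings, and whether mechanisms other than clinching auctions can provide guarantees for both objectives.

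In this study, we take up these monotonicity questions for all polymatroid markets and all truthful Pareto-optimal auctions. Budgets turn out to separate matroids from other polymatroids, although the two behave alike under VCG. They also order the matroids by the size of their largest circuit.

\subsection{Our Contributions}
In our model, each bidder belongs to a public \textit{class}, such as the set of goods that the bidder wants or the edge of a network that the bidder bids for. A polymatroid limits the total amounts given to the classes, and any number of bidders may share a class. Goods are divisible and budgets are public. We call a deterministic auction \textit{admissible} if it satisfies IC, IR, and PO and never pays a bidder. The \textit{loss ratio} of an auction is the worst factor by which its revenue can fall when bidders are added. Our main result, Theorem~\ref{thm:main}, determines within a factor of $12$ the best loss ratio of an admissible auction in each market. Table~\ref{tab:summary} summarizes it.

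\begin{table}[ht]
\centering
\caption{The best loss ratio of an admissible auction}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Market & Without Budgets & With Budgets (This Study)\\
\midrule
Separate single goods ($c=2$) & $1$ & $1$\\
Scaled matroid with largest circuit size $c\geq 3$ & $1$ & between $c-1$ and $12(c-1)$\\
Any other polymatroid & $1$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds are attained by the polyhedral clinching auction. They hold for any number of new bidders, and remain valid if valuations and budgets also increase. The lower bounds apply to every admissible auction and use one new bidder, who joins the class of an incumbent. For example, the ratio in a spanning tree market is within a constant factor of the length of the longest cycle. If each class wants a set of goods, the ratio is infinite as soon as two of these sets overlap without being equal. We also show that equal budgets do not restore monotonicity when there are many goods.

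The main technical step is the upper bound for matroids. Revenue can fall because a bidder who has won cheaply keeps an unspent budget, and this budget sets the prices of other winners. A new bidder may cause it to be spent early. In a general polymatroid, one unspent budget can generate unlimited payments from others. In a matroid, we show that it can do so only while the owners of such budgets are themselves buying. The proof combines the matroid intersection theorem with an inequality on cocircuits, which is the source of the factor $c$. The boundary case $c=2$ has a short separate proof, and it includes the single good with unequal budgets.

Finally, we show that the obstruction disappears without PO. In every polymatroid, the market-equilibrium allocation with suitable VCG payments satisfies IC and IR, respects budgets, and makes both revenue and LW monotone. It obtains half of the optimal LW. Already for one good, this ratio is best possible among deterministic IC auctions that allocate the whole supply and have monotone LW.

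\subsection{Related Works}
The closest work is \citet{S2025}. Other comparative statics of the single-good clinching auction concern a bidder's own budget \citep{BCMX2010}, the supply \citep{GMP2020}, and the splitting of a bidder into several identities \citep{ZLSZXH2026}. \citet{FLSS2011} treated bidders who want different sets of goods, and \citet{GMP2014,GMP2015} treated polymatroids. Our description of the auction through wishful allocations follows \citet{GMP2014,GMP2020}. LW guarantees for clinching auctions were given by \citet{DL2014}, \citet{S2023}, and \citet{HS2025}. \citet{LX2015} beat the ratio $1/2$ for one good, without a monotonicity requirement on LW.

Among downward-closed set systems, VCG is revenue monotone exactly on matroids \citep{DRS2012,ADK2020}. \citet{CHMY2022} proved a similar characterization for strong revenue monotonicity of Bayesian optimal auctions. Failures of monotonicity without budgets are known for combinatorial auctions \citep{RCL2011} and for matching markets with multidimensional valuations \citep{H2026}. Our classification lies entirely inside a domain where VCG is monotone. The effect of depleting a rival's budget on later prices was studied for sequential auctions by \citet{BK2001}.

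The auction of Section~6 extends the uniform price auction of \citet{DL2014} from one good to polymatroids. Its analysis uses two known ideas: the argument of \citet{AM2002} for VCG revenue, and the monotonicity of equilibrium prices in Eisenberg--Gale markets \citep{JV2010,CKPSSSW2022}.

\paragraph{Organization of this paper.}
Section~2 gives the model and the main theorem. Section~3 describes the polyhedral clinching auction and proves three lemmas on matroids. Sections~4 and~5 prove the upper and lower bounds. Section~6 presents the monotone auction, and Section~7 lists open questions. Two routine proofs are deferred to the appendix.

\paragraph{Notation.}
For a vector $x$ and a set $U$, let $x(U):=\sum_{i\in U}x_i$. We write $U+i$ and $U-i$ for adding and removing an element, $f(a\mid D):=f(D+a)-f(D)$, and $t^+:=\max(t,0)$. The vector $y^{-i}$ is $y$ with its $i$-th coordinate set to zero.

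\section{Our Model}
A \textit{market} is a finite set $E$ of classes with a monotone submodular function $f:2^E\to\mathbf R_+$, where $f(\emptyset)=0$ and $f(a)>0$ for all $a\in E$. An \textit{input} $\cI$ is a finite set $N$ of bidders. Bidder $i$ has a public class $\tau_i\in E$, a public budget $B_i>0$, and a private valuation $v_i>0$ per unit. For $U\subseteq N$, we write $f(U):=f(\{\tau_i\mid i\in U\})$. The feasible allocations form the polymatroid
\[
P:=\{x\in\mathbf R_+^N\mid x(U)\leq f(U)\ \text{for all}\ U\subseteq N\}.
\]
A single good is a market with one class. In a \textit{market of goods}, each good has a positive supply, a class is a set of goods, and $f(D)$ is the total supply of the goods wanted by the classes in $D$. In a \textit{spanning tree market}, $f$ is the rank function of a graph with edge set $E$.

An \textit{outcome} is a pair $(x,\pi)\in P\times\mathbf R^N$ with $\pi_i\leq B_i$ for all $i$. The utility of bidder $i$ is $v_ix_i-\pi_i$, the revenue is $\pi(N)$, and the LW is $\sum_i\min(v_ix_i,B_i)$. A \textit{mechanism}, or auction, deterministically maps each input to an outcome, with positive bids in place of the valuations. We write $\REV(\cI)$ and $\LW(\cI)$ for its objectives under truthful bids. A mechanism is \textit{admissible} if it has the following properties.
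\begin{itemize}
\item \textbf{IC:} Bidding $v_i$ maximizes the utility of $i$, whatever the other bids are.
\item \textbf{IR:} A truthful bidder has non-negative utility.
\item \textbf{No Positive Transfers (NPT):} All payments are non-negative.
\item \textbf{PO:} Under truthful bids, no other outcome weakly increases every utility and the revenue, with at least one strict increase. As usual, the other outcome may have negative payments.
\end{itemize}

Let $\tI$ be an input with bidders $\tilde N\supseteq N$. We write $\cI\preceq\tI$ if $\tilde\tau_i=\tau_i$, $\tilde v_i\geq v_i$, and $\tilde B_i\geq B_i$ for all $i\in N$. If these all hold with equality, then $\tI$ arises from $\cI$ by \textit{adding bidders}.

\begin{definition}
The \textit{loss ratio} of a mechanism is the infimum of the numbers $\lambda\geq1$ such that $\REV(\cI)\leq\lambda\,\REV(\tI)$ whenever $\tI$ arises from $\cI$ by adding bidders. It is $\infty$ if there is no such number. Let $\Lambda(f)$ be the infimum of the loss ratios of admissible mechanisms for the market $f$.
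\end{definition}

\begin{definition}
A market is a \textit{scaled matroid} if $f(D)=\sum_t\alpha_t\,r_t(D\cap E_t)$ for a partition $(E_t)_t$ of $E$, matroid rank functions $r_t$, and numbers $\alpha_t>0$. Its \textit{circumference} $c$ is the maximum of $2$ and the sizes of the circuits of these matroids.
\end{definition}

Two bidders of one class form a circuit of size two, so $c$ is the size of the largest circuit that bidders can form. We have $c=2$ exactly when the market is a direct sum of single goods.

\begin{theorem}
\label{thm:main}
For every market $f$, the following holds.
\begin{itemize}
\item[(i)] If $f$ is a scaled matroid of circumference $c$, then $c-1\leq\Lambda(f)\leq12(c-1)$. If $c=2$, then $\Lambda(f)=1$.
\item[(ii)] If $f$ is not a scaled matroid, then $\Lambda(f)=\infty$.
\end{itemize}
\end{theorem}

This follows from Theorems~\ref{thm:properties}, \ref{thm:upper}, and~\ref{thm:lower}. We use the following test for the two cases, which is proved in the appendix.

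\begin{lemma}
\label{lem:test}
A market is a scaled matroid if and only if $f(a\mid D)\in\{0,f(a)\}$ for all $a\in E$ and $D\subseteq E$.
\end{lemma}

In particular, a market of goods has $\Lambda(f)=1$ if any two classes want equal or disjoint sets of goods, and $\Lambda(f)=\infty$ otherwise.

\section{Polyhedral Clinching Auctions}
This section presents the auction of \citet{GMP2015} with a continuous price clock, and then develops the tools needed for matroids.

\subsection{Overview of the Mechanism}
For $y\in\mathbf R_+^N$, let
\begin{equation}
\label{eq:F}
F(y):=\max\{z(N)\mid z\in P,\ z\leq y\}=\min_{U\subseteq N}\{y(U)+f(N\setminus U)\}.
\end{equation}
A maximizer $z$ is called a \textit{base of $y$}. We use three facts from \citet{E1970}: the equality in \eqref{eq:F} holds, every $z\in P$ with $z\leq y$ can be increased to a base of $y$, and $F$ is submodular on $\mathbf R_+^N$. Define
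\[
\chi_i(y):=F(y)-F(y^{-i}),\qquad e_i(y):=y_i-\chi_i(y),\qquad R(y):=F(y)-\sum_{i\in N}\chi_i(y).
\]
If $y$ bounds what each bidder can obtain, then $\chi_i(y)$ is the amount secured by $i$, $e_i(y)$ is the unmet demand of $i$, and $R(y)$ is the supply that is still contested. These quantities do not change if bidders with zero coordinates are appended. Every base $z$ of $y$ satisfies $F(y^{-i})\geq F(y)-z_i$, and hence
\begin{equation}
\label{eq:base}
0\leq\chi_i(y)\leq z_i\leq y_i,\qquad R(y)=\sum_{i\in N}\bigl(z_i-\chi_i(y)\bigr).
\end{equation}
The function $h_y(U):=y(U)+f(N\setminus U)-F(y)$ is submodular and has minimum zero. The minimum for $F(y^{-i})$ in \eqref{eq:F} is attained by a set containing $i$, so
\begin{equation}
\label{eq:e}
e_i(y)=\min_{U\ni i}h_y(U).
\end{equation}

The state of the auction at price $p$ is the \textit{wishful allocation} $\Psi(p)$. Its $i$-th coordinate is the amount $x_i(p)$ that bidder $i$ has clinched plus the bidder's remaining demand $d_i(p)$. These are recovered from $\Psi$ by
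\[
H(U):=\Psi(U)+f(N\setminus U)-f(N),\qquad d_i:=\min_{U\ni i}H(U),\qquad x_i:=\Psi_i-d_i.
\]
Algorithm~\ref{alg:clinching} describes the mechanism. Its differential equation has a unique solution because $d$ is Lipschitz in $\Psi$. The payment in line~6 charges each increase of $x_i$ at the price at which it occurs. A bidder is \textit{active} until dropping out in line~4, and $A(p)$ denotes the set of active bidders. The remaining supply is $S(p):=f(N)-\sum_ix_i(p)$.

\begin{algorithm}[ht]
\caption{Polyhedral Clinching Auction}
\label{alg:clinching}
\begin{algorithmic}[1]
\STATE Choose $p_0>0$ below every $v_i$ and every $B_i/f(N)$. For $0<p\leq p_0$ and $i\in N$, set $\Psi_i(p):=f(N)-f(N-i)+B_i/p$.
\FOR{each bidder $k$ in increasing order of bids, with ties broken by a fixed order}
\STATE Raise $p$ to $v_k$, while $\partial_p\Psi_i=-d_i/p$ for all $i\in N$.
\STATE Bidder $k$ drops out: $\Psi_k:=\Psi_k-d_k$.
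\ENDFOR
\STATE Keep $\Psi$ constant from now on. Output $\xf:=\Psi$ and $\pf_i:=\int_0^\infty(\xf_i-x_i(p))\,{\rm d}p$.
\end{algorithmic}
\end{algorithm}

The next theorem collects the basic properties. They are essentially due to \citet{GMP2014,GMP2015,GMP2020}. The appendix proves them for the continuous clock.

\begin{theorem}
\label{thm:properties}
In Algorithm~\ref{alg:clinching}, the following holds.
\begin{itemize}
\item[(i)] At every moment, $F(\Psi)=f(N)$, $x=\chi(\Psi)$, $d=e(\Psi)$, and $\xf$ is a base of $\Psi$. The vector $\Psi$ is non-increasing and $x$ is non-decreasing. After $i$ drops out, $\Psi_i=x_i=\xf_i$.
\item[(ii)] While $i$ is active, $p\Psi_i(p)=B_i+\int_0^px_i(t)\,{\rm d}t$ and $d_i(p)\leq B_i/p\leq\Psi_i(p)$. Just before $i$ drops out, $v_id_i=B_i-\pf_i$.
\item[(iii)] The mechanism is admissible. Moreover, $S(p)=R(\Psi(p))$ and $\REV(\cI)=\int_0^\infty S(p)\,{\rm d}p$.
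\end{itemize}
\end{theorem}

\subsection{Properties for Matroid Settings}
In this subsection, $f=r$ is the rank function of a matroid $M$ on $N$, and $y\in[0,1]^N$ is fixed. We omit $y$ from $\chi$, $e$, and $h$. Let $P(M/Q)$ denote the independent set polytope of the contraction of $M$ by $Q$.

The first lemma says that no bidder holds more than half of the unmet demand in a cocircuit.

\begin{lemma}
\label{lem:cocircuit}
If $i\in U$ and $i\notin\spn(N\setminus U)$, then $e_i\leq e(U-i)$.
\end{lemma}
\begin{proof}
Choose $U_0$ with $h(U_0)=0$. For each $j\in U-i$, choose $U_j\ni j$ with $h(U_j)=e_j$. Let $W$ be the union of all these sets. A non-negative submodular function is subadditive, so $h(W)\leq e(U-i)$. If $i\in W$, we are done by \eqref{eq:e}. Otherwise, the set $N\setminus(W+i)\subseteq N\setminus U$ does not span $i$. Therefore $e_i\leq h(W+i)=h(W)+y_i-1\leq h(W)$.
\end{proof}

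The second lemma says that rejected demand keeps an equal amount of supply contested, provided that it is independent. It is a fractional version of the fact that VCG revenue in a matroid covers the value of any independent set of losers (see \citealp{HR2009}).

\begin{lemma}
\label{lem:second}
Let $z$ be a base of $y$ and let $Q\subseteq N$. If $\xi\in P(M/Q)$ satisfies $\xi_i\leq y_i-z_i$ for all $i\notin Q$, then
\[
\xi(N\setminus Q)\leq(z-\chi)(N\setminus Q).
\]
\end{lemma}
\begin{proof}
The pair $(z,\xi)$ lies in the polytope of the direct sum of $M$ and $M/Q$. Since $z_i+\xi_i\leq1$, it also lies in the polytope of the partition matroid that allows at most one copy of each bidder. The intersection of two matroid polytopes is the convex hull of the common independent sets \citep{E1970}. Hence there is a random pair of disjoint sets $(I,J)$ with marginals $(z,\xi)$ such that $I$ is independent in $M$ and $J$ is independent in $M/Q$.

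Put $X:=I\cup J$. The marginals of a basis of $X$ lie in $P$ and are at most $y$. Thus $\mathbf E[r(X)]\leq F(y)=\mathbf E[|I|]$, so $I$ is a basis of $X$ with probability one. In the same way, $\mathbf E[r(X-i)]\leq F(y^{-i})$. It follows that
\[
\chi_i\leq\mathbf E[r(X)-r(X-i)]=\Pr[i\text{ is a coloop of }X].
\]
All coloops of $X$ belong to $I$. Let $I_0$ be the set of the other elements of $I$, so that $z_i-\chi_i\geq\Pr[i\in I_0]$. The fundamental circuit of each $j\in J$ lies in $I_0+j$, so $I_0$ spans $J$. As $J$ is independent in $M/Q$, we get $|J|\leq|I_0\setminus Q|$. Taking expectations proves the lemma.
\end{proof}

The third lemma isolates the part of the market where demand is at least twice the supply. Let $K\subseteq N$ satisfy $y_i=1$ for all $i\in K$. We call $Y\subseteq N\setminus K$ \textit{dense over $K$} if
\[
r(K\cup Y)-r(K\cup U)\leq y(Y\setminus U)/2\qquad\text{for all }U\subseteq Y.
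\]
We call $Y$ a \textit{core over $K$} if, in addition, the restriction of $y/2$ to $N\setminus(K\cup Y)$ lies in $P(M/(K\cup Y))$.

\begin{lemma}
\label{lem:dense}
The following holds.
\begin{itemize}
\item[(i)] If $Y$ is dense over $K$, then $\chi_i=0$ for all $i\in\spn(K\cup Y)\setminus K$.
\item[(ii)] Every set that is dense over $K$, including the empty set, is contained in a core over $K$.
\item[(iii)] If $Y$ is a core over $\emptyset$, then $e(N\setminus Y)\leq2\,(R(y)-r(Y))$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:F}, there is $U\subseteq N-i$ with $F(y^{-i})=r(U)+y((N\setminus U)-i)$. Since $y=1$ on $K$, we may assume that $K\subseteq U$. Let $m:=r(U\cup Y)-r(U)$. Submodularity and density give $y(Y\setminus U)\geq2m$. Because $m$ is an integer and $y_i\leq1$, we obtain $y((Y\setminus U)-i)\geq(2m-1)^+\geq m$. The set $U':=(U\cup Y)+i$ has rank $r(U)+m$. Hence
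\[
F(y)\leq r(U')+y(N\setminus U')=F(y^{-i})+m-y((Y\setminus U)-i)\leq F(y^{-i}).
\]

(ii) Consider the submodular function $g(U):=r(K\cup U)-y(U)/2$ on subsets of $N\setminus K$. A set $Y$ is dense exactly when it minimizes $g$ among its own subsets. If $Y$ is dense and $Y_0$ is a global minimizer, then $g(Y\cup Y_0)\leq g(Y_0)+g(Y)-g(Y\cap Y_0)\leq g(Y_0)$. So $Y\cup Y_0$ is also a global minimizer. Comparing it with its subsets and with its supersets gives the two conditions for a core.

(iii) By density and \eqref{eq:F}, the restriction of $y/2$ to $Y$ dominates a vector in the polytope of $M|Y$ whose sum is $r(Y)$. This vector, together with $y/2$ on $N\setminus Y$, lies in $P$. Increase it to a base $z$ of $y$. Then $z(Y)=r(Y)$, and $y-z\leq y/2$ on $N\setminus Y$. Lemma~\ref{lem:second} with $Q=Y$ gives $(y-z)(N\setminus Y)\leq(z-\chi)(N\setminus Y)$. By (i) and \eqref{eq:base}, the right side equals $R(y)-r(Y)$. The claim follows from $e=(y-z)+(z-\chi)$.
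\end{proof}

\section{Monotonicity in Matroid Markets}
The main result of this section gives the upper bounds of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:upper}
Let $f$ be a scaled matroid of circumference $c$, and let $\cI\preceq\tI$. In Algorithm~\ref{alg:clinching}, the following holds.
\begin{itemize}
\item[(i)] $\REV(\cI)\leq12(c-1)\,\REV(\tI)$.
\item[(ii)] If $c=2$, then $\REV(\cI)\leq\REV(\tI)$.
\end{itemize}
\end{theorem}

The next example shows what the proof must rule out.

\begin{example}
\label{ex:two}
There are two goods with one unit of each. Bidder~1 wants both, and has valuation $V>2$ and budget $1$. Bidder~2 wants only the second, and has valuation $2V$ and a very large budget. Bidder~1 receives the first good for free and keeps a demand of $1/p$ until $p=V$. So $x_2(p)=(1-1/p)^+$ for $p<V$, and the revenue is $1+\ln V$.

Now add bidder~3, who wants both goods and has valuation $2$ and a very large budget. Bidder~3 clinches half a unit for $\ln2$ and drops out at $p=2$. At that price, bidder~1 spends the whole budget on the other half of the first good, and bidder~2 clinches the second good. The revenue is $3+\ln2$, however large $V$ is.
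\end{example}

If $f$ is a direct sum, then $H$ is a sum of non-negative functions that vanish at $\emptyset$, one for each part. So the auction runs separately on each part. Also, replacing $(f,v)$ by $(f/\alpha,\alpha v)$ only changes the unit of the good. We may therefore assume in (i) that $f=r$ is the rank function of a matroid $M$ on $\tilde N$ whose circuits have at most $c$ elements. In (ii), we may assume that there is one unit of a single good. A tilde marks quantities in the run on $\tI$.

In a matroid, $F$ and $\chi$ do not change when $\Psi$ is replaced by its coordinatewise minimum with $1$. This lets us apply Section~3.2 to $y:=\min(\Psi,1)$.

\subsection{Budgets of Constrained Winners}
Call bidder $j$ a \textit{constrained winner} of a run if $x_j(p)>0$ and $\Psi_j(p)<1$ at some price $p<v_j$.

\begin{lemma}
\label{lem:budgets}
In a matroid market, the total budget of the constrained winners of a run is at most twice its revenue.
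\end{lemma}
\begin{proof}
Consider the moment just before a constrained winner $j$ drops out. Put $y:=\min(\Psi,1)$ and $e:=e(y)$. We still have $x_j>0$ and $y_j=\Psi_j$, so $e_j=d_j$. Choose $U\ni j$ with $h_y(U)=e_j$. Then
\[
0\leq h_y(U-j)=-x_j+r((N\setminus U)+j)-r(N\setminus U).
\]
Thus $j\notin\spn(N\setminus U)$, and Lemma~\ref{lem:cocircuit} gives $e(U-j)\geq d_j$.

When $j$ drops out, $y_j$ falls by $e_j$, while $F(y)$ and the other coordinates of $y$ stay the same. So $h_y(U)$ becomes zero, and by \eqref{eq:e} each $k\in U-j$ clinches the amount $e_k$ at price $v_j$. This step earns at least $v_jd_j=B_j-\pf_j$. Different bidders drop out in different steps. Hence the unspent budgets of the constrained winners sum to at most the revenue, and so do their payments.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}[Proof of (i)]
Extend all vectors of the run on $\cI$ by zeros on $\tilde N\setminus N$. Let $L$ be the set of constrained winners of the run on $\tI$, and let
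\[
\sigma(p):=\sum_{j\in L}\bigl(\xf_j-x_j(p)\bigr)
\]
be the amount that these bidders have yet to buy in the run on $\cI$. We show that
\begin{equation}
\label{eq:key}
S(p)\leq3(c-1)\bigl(\sigma(p)+2\tilde S(p)\bigr)
\end{equation}
at each price $p$ that is not a valuation in either input. This suffices, because $\tilde S$ integrates to $\REV(\tI)$ and Lemma~\ref{lem:budgets} gives
\[
\int_0^\infty\sigma(p)\,{\rm d}p=\pf(L)\leq\tilde B(L)\leq2\,\REV(\tI).
\]

Fix such a price. Let $y:=\min(\Psi,1)$, $\tilde y:=\min(\tilde\Psi,1)$, $e:=e(y)$, and $\tilde e:=e(\tilde y)$. Then $\xf$ is a base of $y$. A bidder $j$ who is active in the run on $\cI$ is also active in the run on $\tI$, and Theorem~\ref{thm:properties}~(ii) gives $e_j\leq\min(1,B_j/p)\leq\tilde y_j$. All other bidders have $e_j=0$. Therefore
\begin{equation}
\label{eq:link}
e\leq\tilde y.
\end{equation}

In the rest of the proof, density and cores refer to $\tilde y$. Let $Y$ be a core over $\emptyset$. By Lemma~\ref{lem:dense}~(i), $\tilde x$ vanishes on $Y$. Partition the other bidders into
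\[
Z:=\{j\notin Y\mid\tilde x_j=0\},\quad
K:=\{j\mid\tilde x_j>0,\ \tilde y_j=1\},\quad
T:=\{j\mid\tilde x_j>0,\ \tilde y_j<1\}.
\]
A bidder $j\in T$ with $p<\tilde v_j$ belongs to $L$, and any other $j\in T$ has $x_j=\xf_j$. Hence $(\xf-x)(T)\leq\sigma$. By \eqref{eq:base},
\begin{equation}
\label{eq:split}
S=(\xf-x)(\tilde N)\leq r(Y)+e(Z)+e(K)+\sigma.
\end{equation}
We bound $e(Z)$, $e(T)$, and $e(K)$ in turn.

Step 1: The set $Z$. On $Z$ we have $\tilde y=\tilde e$. By \eqref{eq:link} and Lemma~\ref{lem:dense}~(iii),
\begin{equation}
\label{eq:Z}
e(Z)\leq\tilde e(\tilde N\setminus Y)\leq2\,(\tilde S-r(Y)).
\end{equation}

Step 2: The set $T$. By submodularity, $Y$ is dense over every subset of $K$. Take a core $Y^*\supseteq Y$ over $K$ and put $Q:=K\cup Y^*$. Since $\tilde x$ vanishes on $Y^*$, we have $T\subseteq\tilde N\setminus Q\subseteq T\cup Z$. Define $\xi:=(y-\xf)/2$ on $T$ and $\xi:=0$ on the rest of $\tilde N\setminus Q$. Then $\xi\leq e/2\leq\tilde y/2$, so $\xi\in P(M/Q)$. Apply Lemma~\ref{lem:second} to $y$ and its base $\xf$. This gives
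\[
(y-\xf)(T)\leq2\,(\xf-x)(T\cup Z)\leq2\sigma+2e(Z).
\]
Adding $(\xf-x)(T)\leq\sigma$, we obtain
\begin{equation}
\label{eq:T}
e(T)\leq3\sigma+2e(Z).
\end{equation}

Step 3: The set $K$. Since $\tilde x$ is positive on $K\cup T$, Lemma~\ref{lem:dense}~(i) shows that no $i\in K$ is spanned by $Y\cup(K-i)$, and that no $j\in T$ is spanned by $Y\cup K$. Hence $M$ has a basis $I$ that contains $K$ and a basis of $Y$. For $j\notin I$, let $C_j$ be the circuit in $I+j$. For $i\in K$, apply Lemma~\ref{lem:cocircuit} to $y$ and the set $\tilde N\setminus\spn(I-i)$. This gives
\[
e_i\leq\sum_{j\notin I:\ i\in C_j}e_j.
\]
If $j\in Y$, then $C_j\subseteq Y$. If $j\in Z$, then $|C_j\cap K|\leq c-1$. If $j\in T$, then $C_j-j$ has an element outside $Y\cup K$, so $|C_j\cap K|\leq c-2$. Summing over $i\in K$ yields
\begin{equation}
\label{eq:K}
e(K)\leq(c-1)\,e(Z)+(c-2)\,e(T).
\end{equation}

Substituting \eqref{eq:K} and \eqref{eq:T} into \eqref{eq:split}, and then using \eqref{eq:Z}, we have
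\[
S\leq r(Y)+(3c-5)\,\sigma+(3c-4)\,e(Z)\leq r(Y)+3(c-1)\bigl(\sigma+2\tilde S-2r(Y)\bigr).
\]
This implies \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of (ii)]
A lone bidder pays nothing, so assume $|N|\geq2$. Put $\eta:=\Psi(N)-1\geq0$ and $W(p):=\int_0^pS(t)\,{\rm d}t$. For a single good, $d_i=\min(\Psi_i,\eta)$ and $S=d(N)-\eta$. By Theorem~\ref{thm:properties}~(ii), each active bidder has $d_i=\min(B_i/p,\eta)$.

A dropped bidder has $p\Psi_i\geq\int_0^px_i(t)\,{\rm d}t$. If $\eta>0$, both sides are zero, because $d_i=0$. Adding these relations to the identities of Theorem~\ref{thm:properties}~(ii) gives $p\eta\geq B(A)-W$, with equality if $\eta>0$. Thus $p\eta=(B(A)-W)^+$. Consequently, $pW'(p)=G_p(W(p))$ except at finitely many prices, where
\[
G_p(w):=\sum_{i\in A}\min\bigl(B_i,(B(A)-w)^+\bigr)-(B(A)-w)^+,\qquad A=A(p).
\]
For $w\geq0$, this function is non-negative and $(|N|+1)$-Lipschitz. It is zero for $w\geq B(A)$, and for $w<B(A)$ it equals
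\[
w-\sum_{i\in A}\bigl(w-B(A-i)\bigr)^+.
\]
When we pass to $\tI$, the existing terms of this sum do not increase. The new terms are zero, since $\tilde B(\tilde A-i)\geq B(A)>w$ for $i\notin A$. Hence $G_p\leq\tilde G_p$, and
\[
p\,(W-\tilde W)'\leq(|\tilde N|+1)\,|W-\tilde W|.
\]
Since $W(p)=\tilde W(p)=p$ for small $p$, Gr\"onwall's inequality gives $W\leq\tilde W$ everywhere. For large $p$, these are the two revenues.
\end{proof}

\section{Lower Bounds for All Admissible Mechanisms}
We now show that the losses are forced by the axioms. The proofs do not assume that the mechanism is a clinching auction.

\begin{theorem}
\label{thm:lower}
For every admissible mechanism, the following holds even if only one bidder is added.
\begin{itemize}
\item[(i)] If $f$ is not a scaled matroid, the loss ratio is infinite.
\item[(ii)] If $f$ is a scaled matroid of circumference $c$, the loss ratio is at least $c-1$.
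\end{itemize}
\end{theorem}

\subsection{Consequences of the Axioms}
In this section, $x_i(u)$ and $\pi_i(u)$ denote the outcome of bidder $i$ at bid $u$, with the other bids fixed. By IR and NPT, the utility of $i$ tends to zero with $u$. The characterization of \citet{M1981} then says that $x_i(u)$ is non-decreasing and
\begin{equation}
\label{eq:myerson}
\pi_i(u)=\int_0^u\bigl(x_i(u)-x_i(t)\bigr)\,{\rm d}t.
\end{equation}
Since $\pi_i(u)\leq B_i$, we obtain
\begin{equation}
\label{eq:cap}
x_i(t)=0\ \text{ for all }t<q\quad\Longrightarrow\quad x_i(u)\leq B_i/q\ \text{ for all }u.
\end{equation}

Call $i$ \textit{exhausted} if $\pi_i=B_i$. PO implies $x(N)=f(N)$. It also implies that no positive amount can be feasibly moved from a bidder $k$ to a higher bidder who is not exhausted. Indeed, a small such trade at the price $v_k$ would be a Pareto improvement.

Both constructions use a set $C$ of classes such that $f$ is additive on every proper subset of $C$ and $\delta:=\sum_{a\in C}f(a)-f(C)>0$. The classes of the bidders are exactly those in $C$. The \textit{shortfall} $s_a$ of class $a$ is $f(a)$ minus the amount allocated to its bidders. A non-negative vector $x$ is feasible with $x(N)=f(N)$ if and only if the shortfalls are non-negative and sum to $\delta$. PO therefore gives the following rule.
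\begin{itemize}
\item[($*$)] If $i$ is not exhausted, $i$ bids more than $k$, and $x_k>0$, then $i$ and $k$ have different classes and the class of $i$ has zero shortfall.
\end{itemize}
All bids will be at most $2V$ for a parameter $V$. We call a bidder \textit{rich} if the budget exceeds $2Vf(E)$. By IR, a rich bidder is never exhausted. A bidder who is alone in a class is identified with that class.

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}[Proof of (i)]
By Lemma~\ref{lem:test}, some pair $(a,D)$ has $0<f(a\mid D)<f(a)$. Choose one with $|D|$ minimum, and let $b\in D$. Since $f(a\mid D-b)\geq f(a\mid D)>0$, minimality gives $f(a\mid D-b)=f(a)$. If $f(b\mid D-b)$ were zero, we would have $f(a\mid D)\geq f(a\mid D-b)$, a contradiction. So minimality also gives $f(b\mid D-b)=f(b)$. Thus $f$ is additive on the proper subsets of $C:=D+a$. Put $\varphi:=f(a\mid D)=f(a)-\delta>0$. Class $a$ always receives at least $\varphi$. Also, $\delta\leq f(b)$ for all $b\in D$, because $f$ is monotone.

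Let $V>\max(1/\delta,2/\varphi)$. The input $\cI$ has a bidder $j$ of class $a$ with valuation $V$ and budget $1$. Each class in $D$ has one rich bidder with valuation $2V$.

Suppose that $i\in D$ bids $t<V$. Since $x_j\geq\varphi$, rule ($*$) shows that the other bidders in $D$ have zero shortfall whenever $j$ bids at most $V$. Thus $s_i=x_j-\varphi$. We claim that $s_i\geq\min(\delta,1/t)$ when $j$ bids $V$. This is clear if $s_a=0$. Otherwise, $s_a>0$ at every bid $u\in(t,V]$ of $j$. At these bids $s_i<\delta$, so $x_i>0$, and $j$ is exhausted by ($*$). By \eqref{eq:myerson},
\[
1=\pi_j(u)\leq u\,(x_j(u)-\varphi)\leq u\,(x_j(V)-\varphi).
\]
Letting $u\downarrow t$ proves the claim. At the true bid $2V$, bidder $i$ has zero shortfall by ($*$). So
\[
\REV(\cI)\geq\pi_i\geq\int_0^V\min(\delta,1/t)\,{\rm d}t=1+\ln(\delta V).
\]

Form $\tI$ by adding a rich bidder $\theta$ of class $a$ with valuation $q:=2/\varphi$. Whatever the bidders in $D$ bid, ($*$) shows that $j$ receives nothing at bids below $q$. By \eqref{eq:cap}, $x_j\leq\varphi/2$, and hence $x_\theta>0$. By ($*$), each $i\in D$ has zero shortfall at every bid above $q$, and so pays at most $qf(i)$. Bidder $j$ pays at most $1$, and $\theta$ pays at most $qf(a)$. Thus $\REV(\tI)\leq1+q\,(f(a)+f(D))$, which does not depend on $V$.
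\end{proof}

\begin{proof}[Proof of (ii)]
We may assume $c\geq3$. Let $C=D+a+b$ be a circuit of size $c$, and choose the unit of the good so that $f$ is $1$ on each class of $C$. Then $\delta=1$. For a small $\varepsilon>0$, let
\[
\Gamma(t):=\int_0^t\min(1,\varepsilon/u)\,{\rm d}u,
\]
and define $V$ by $\Gamma(V)=1-\varepsilon$. Note that $V\to\infty$ as $\varepsilon\to0$. The input $\cI$ has a bidder $j$ of class $a$ with valuation $2V$ and budget $1$, and a bidder $k$ of class $b$ with valuation $V$ and budget $\varepsilon$. Each class in $D$ has one rich bidder with valuation $2V$. Observe that $x_k$ equals the total shortfall of the other classes.

\begin{claim}
Consider any bids in $(0,2V]$ for the bidders of $\cI$. If the lowest bidder $l$ is unique and bids $t\leq V$, then every bidder other than $l$ and $k$ has zero shortfall.
\end{claim}

A bidder other than $l$ who is not exhausted has zero shortfall. This follows from ($*$) if $x_l>0$, and from $s_l=1$ otherwise. So we only need to show $s_j=0$ when $l\neq j$. Suppose that the claim holds for all $t<w$, where $w\in[0,V]$. This is vacuous for $w=0$. We prove it for $w\leq t<w+\varepsilon$, so that finitely many steps cover $(0,V]$.

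Let $j$ change to a bid $u<w$. If $k$ then changed to a bid below $u$, the hypothesis would give $x_k=0$. By \eqref{eq:cap}, the shortfall of $j$ at bid $u$ is at most $x_k\leq\min(1,\varepsilon/u)$. Now let $j$ bid some $u^*\in(t,w+\varepsilon)$ that does not exceed the original bid of $j$. By \eqref{eq:myerson}, $\pi_j(u^*)\leq\Gamma(w)+u^*-w<1$. Thus $j$ is not exhausted at $u^*$, and so has zero shortfall. By monotonicity, the same holds at the original bid. This proves the claim.

By the claim, each $l\in D+j$ receives one unit at the true bids. Suppose instead that $l$ bids $t<V$. For every bid $u\in(t,V]$ of $k$, the claim gives $s_l=x_k$. If $x_k(V)<1$, then $s_k>0$ and $x_l>0$ at all these bids. In that case $k$ is exhausted by ($*$), and IR gives $\varepsilon\leq u\,x_k(u)\leq u\,x_k(V)$. So in either case $s_l\geq\min(1,\varepsilon/t)$ when $k$ bids $V$. By \eqref{eq:myerson},
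\[
\REV(\cI)\geq(c-1)\,\Gamma(V)=(c-1)(1-\varepsilon).
\]

Form $\tI$ by adding a rich bidder $\theta$ of class $a$ with valuation $q:=1+2\varepsilon$. Let one bidder $i\in D$ bid $t$, and let the bid of $j$ be arbitrary. By ($*$) and \eqref{eq:cap}, $x_j\leq1/q$. Every class other than $b$ now contains a rich bidder who bids at least $\min(q,t)$. If $x_k>0$, one of these classes has positive shortfall. So ($*$) and \eqref{eq:cap} give $x_k\leq\varepsilon/\min(q,t)$.

For $t\leq q$, we get $s_i\leq x_k\leq\min(1,\varepsilon/t)$. For $t>q$, we use $x_j+x_\theta+x_k=2-s_a-s_b\geq1$ to get $x_\theta\geq1-(1+\varepsilon)/q>0$, and then $s_i=0$ by ($*$). Hence $\pi_i\leq\Gamma(q)$. Moreover, when the other bidders are truthful, $x_\theta>0$ and ($*$) force $j$ to be exhausted at every bid above $q$. By IR and monotonicity, $x_j\geq1/q$ at the true bids. So $\pi_\theta\leq q(1-1/q)=2\varepsilon$. Altogether,
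\[
\REV(\tI)\leq1+3\varepsilon+(c-2)\,\Gamma(q).
\]
Since $\Gamma(q)=\varepsilon(1+\ln(q/\varepsilon))$, this bound tends to $1$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}
The loss is also unbounded in a position auction with two slots of click rates $\alpha_1>\alpha_2>0$, where the new bidder is an ordinary advertiser. Here the constraints are $x_i\leq\alpha_1$ and $x(N)\leq\alpha_1+\alpha_2$. Use the input $\cI$ from the proof of (i), with $D=\{i\}$ and $\varphi=\alpha_2$. Add a rich advertiser $\theta$ with valuation $q=2/\alpha_2$, and let $i$ bid above $q$. If $j$ bids below $q$, PO gives $x_i=\alpha_1$ and then $x_j=0$. By \eqref{eq:cap}, $x_\theta>0$ at the true bid of $j$, so again $x_i=\alpha_1$. Thus $i$ pays at most $q\alpha_1$, and the new revenue is bounded independently of $V$.
\end{remark}

\subsection{Symmetric Settings}
The constructions above use very different budgets. The next result shows that the revenue monotonicity proved by \citet{S2025} for equal budgets does not extend to many goods either.

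\begin{proposition}
For each integer $m\geq5$, there are a market of $m+1$ goods and an input with $m+1$ bidders such that adding three bidders reduces the revenue of every admissible mechanism from at least $m/2$ to at most $5$. All budgets are equal to $1$.
\end{proposition}
\begin{proof}
Good $0$ has supply $1$, and goods $1,\ldots,m$ have supply $1/m$ each. Bidder $0$ wants all goods and has valuation $m/2$. Bidder $i\geq1$ wants only good $i$ and has valuation $3m/4$. By IR, $i$ is never exhausted at bids up to this value.

Suppose that $i$ bids below $m/2$. At every bid of bidder $0$ up to $m/2$, PO gives $1\leq x_0\leq1+1/m$. By \eqref{eq:myerson}, a truthful bidder $0$ pays at most $1/2$ and is not exhausted, so $x_i=0$. At the true bid of $i$, PO gives $x_i=1/m$. Hence each $i\geq1$ pays at least $1/2$.

Add three bidders with valuation $2$ who want only good $0$. They pay at most $2$ in total, so one of them is not exhausted. Suppose that bidders $1,\ldots,m$ all bid above $2$. By PO, bidder $0$ receives nothing at bids below $2$, so $x_0\leq1/2$ by \eqref{eq:cap}. Thus the new bidders hold part of good $0$. If $x_i<1/m$, bidder $0$ could pass some of good $i$ to bidder $i$ and replace it with good $0$ taken from a new bidder, contrary to PO. So $x_i=1/m$ at every bid in $(2,3m/4]$, and $\pi_i\leq2/m$. The revenue is at most $2+1+2=5$.
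\end{proof}

\section{Monotonicity without Pareto Optimality}
We now relax PO to an approximation of LW. Define
\[
\phi_i(t):=\int_0^t\min(v_i,B_i/s)\,{\rm d}s,\qquad
\Phi(U):=\max_{x\in P}\sum_{i\in U}\phi_i(x_i).
\]
The \textit{equilibrium auction} chooses a maximizer $x^*$ for $\Phi(N)$ by any fixed rule. It charges the VCG payments for the concave functions $\phi_i$, namely
\[
\pi_i:=\Phi(N-i)-\Phi(N)+\phi_i(x^*_i).
\]
The allocation solves a quasi-linear Eisenberg--Gale program. For one good, it is the market-clearing allocation used by \citet{DL2014}.

\begin{theorem}
\label{thm:equilibrium}
In every market, the equilibrium auction has the following properties.
\begin{itemize}
\item[(i)] It respects the budgets, satisfies IC, IR, and NPT, and has $x^*(N)=f(N)$.
\item[(ii)] It obtains at least half of the optimal LW.
\item[(iii)] If $\cI\preceq\tI$, then $\LW(\cI)\leq\LW(\tI)$ and $\REV(\cI)\leq\REV(\tI)$.
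\end{itemize}
\end{theorem}
\begin{proof}
(i) Each $\phi_i$ is strictly increasing, so $x^*(N)=f(N)$. Fix $i$, and for $t\in[0,f(i)]$ let
\[
\gamma(t):=\Phi(N-i)-\max\Bigl\{\sum_{k\neq i}\phi_k(x_k)\Bigm|x\in P,\ x_i=t\Bigr\}.
\]
This function is convex and non-decreasing, vanishes at $0$, and does not depend on the bid of $i$. The amount $t^*:=x_i^*$ maximizes $\phi_i-\gamma$, and $\pi_i=\gamma(t^*)\geq0$. If $t^*>0$, then $\gamma'(t^*-)\leq\phi_i'(t^*)=\min(v_i,B_i/t^*)$. So every bid leads to an amount in
\[
J:=\{0\}\cup\{t>0\mid t\,\gamma'(t-)\leq B_i\},
\]
and convexity gives $\gamma\leq B_i$ on $J$.

For IC and IR, it remains to show that the truthful $t^*$ maximizes $v_it-\gamma(t)$ over $J$. No $t<t^*$ is better, since $\gamma'(t^*-)\leq v_i$. If $t\in J$ and $t>t^*$, then $\phi_i'(t^*)\leq\gamma'(t^*+)\leq\gamma'(t-)\leq B_i/t$. This forces $\phi_i'(t^*)=v_i$. Hence $\gamma'(t^*+)\geq v_i$, and $t$ is no better than $t^*$.

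(ii) Let $\lambda_i:=\phi_i'(x_i^*)>0$, so that $\lambda_ix_i^*=\min(v_ix_i^*,B_i)$. By first-order optimality, $x^*$ maximizes $\sum_i\lambda_ix_i$ over $P$. Each $i$ has $\lambda_i=v_i$ or $\lambda_ix_i^*=B_i$. Thus every $x\in P$ satisfies
\[
\sum_i\min(v_ix_i,B_i)\leq\sum_i(\lambda_ix_i+\lambda_ix_i^*)\leq2\,\LW(\cI).
\]

(iii) Let $N_p:=\{i\in N\mid\lambda_i>p\}$. Since $x^*$ maximizes a linear function with positive weights $\lambda$ over a polymatroid, $x^*(N_p)=f(N_p)$ for all $p>0$. Hence $\LW(\cI)=\int_0^\infty f(N_p)\,{\rm d}p$. It suffices to show $N_p\subseteq\tilde N_p$. Suppose that $U:=N_p\setminus\tilde N_p$ is non-empty. Each $i\in U$ has $\tilde v_i\geq v_i>p\geq\tilde\lambda_i$, so $\tilde x_i^*\geq\tilde B_i/p\geq B_i/p>x_i^*$. On the other hand,
\[
x^*(U)\geq f(N_p)-f(N_p\cap\tilde N_p)\geq f(N_p\cup\tilde N_p)-f(\tilde N_p)\geq\tilde x^*(U).
\]
This contradiction proves that LW is monotone.

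For revenue, let $y_i(p):=B_i/p$ if $p<v_i$ and $y_i(p):=0$ otherwise. Then $\phi_i(t)=\int_0^\infty\min(t,y_i(p))\,{\rm d}p$. The vector $\min(x^*,y(p))$ equals $x^*$ on $N_p$ and $y(p)$ elsewhere. Since $x^*(N_p)=f(N_p)$, it is a base of $y(p)$ by \eqref{eq:F}. So $\Phi(N)=\int_0^\infty F(y(p))\,{\rm d}p$. The same argument for the bidders $N-i$ gives $\Phi(N-i)=\int_0^\infty F(y(p)^{-i})\,{\rm d}p$. Therefore
\begin{equation}
\label{eq:eqrev}
\REV(\cI)=\int_0^\infty R(y(p))\,{\rm d}p.
\end{equation}
For each $k$, we have $R(y)=F(y^{-k})-\sum_{i\neq k}\chi_i(y)$. By the submodularity of $F$, each $\chi_i$ with $i\neq k$ is non-increasing in $y_k$. So $R$ is non-decreasing, and the claim follows from $y(p)\leq\tilde y(p)$.
\end{proof}

This also gives a floor on the revenue of the clinching auction that is valid outside matroids.

\begin{corollary}
In every market, if $\cI\preceq\tI$, then the revenue of Algorithm~\ref{alg:clinching} on $\tI$ is at least the revenue of the equilibrium auction on $\cI$.
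\end{corollary}
\begin{proof}
Theorem~\ref{thm:properties}~(ii) gives $\tilde\Psi(p)\geq y(p)$. Since $R$ is non-decreasing, the claim follows from Theorem~\ref{thm:properties}~(iii) and \eqref{eq:eqrev}.
\end{proof}

The ratio $1/2$ cannot be improved in the model of \citet{S2025}, in which the whole good is allocated.

\begin{proposition}
Consider an IC mechanism for one unit of a single good that gives the whole unit to a lone bidder. If adding a bidder never decreases its LW, then it does not guarantee any fraction larger than $1/2$ of the optimal LW, even for two bidders with equal budgets.
\end{proposition}
\begin{proof}
A lone bidder with $v_1=B_1=1$ yields LW $1$. Add a bidder with $v_2=q<1$ and $B_2=1$. Monotonicity requires $x_1+qx_2\geq1$, so $x_1=1$. By IC, bidder~1 also receives the whole unit when $v_1=V>1$. The LW is then $1$, whereas the allocation $(1/V,1-1/V)$ has LW $1+q(1-1/V)$. Let $q\to1$ and $V\to\infty$.
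\end{proof}

\section{Conclusion}
We classified polymatroid markets by the revenue that an admissible auction can lose when budget-constrained bidders are added. The loss can be avoided only for separate single goods. It is bounded exactly for scaled matroids, where it is proportional to the circumference. If PO is relaxed to half of the optimal LW, both revenue and LW can be made monotone in every polymatroid.

We did not close the gap between $c-1$ and $12(c-1)$ for $c\geq3$, and we conjecture that the lower bound is exact. Our results also assume divisible goods and new bidders who are present from the start. For applications to social networks, it would be useful to know whether a bound of order $c$ holds when bidders arrive while the price clock is running.

\begin{thebibliography}{99}

\bibitem[Arsenis et~al.(2020)]{ADK2020}
M.~Arsenis, O.~Drosis, and R.~Kleinberg.
\newblock Revenue monotonicity under misspecified bidders.
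\newblock \emph{arXiv: 2007.10602}, 2020.

\bibitem[Ausubel(2004)]{A2004}
L.~M. Ausubel.
\newblock An efficient ascending-bid auction for multiple objects.
\newblock \emph{American Economic Review}, 94(5):1452--1475, 2004.

\bibitem[Ausubel and Milgrom(2002)]{AM2002}
L.~M. Ausubel and P.~Milgrom.
\newblock Ascending auctions with package bidding.
\newblock \emph{Frontiers of Theoretical Economics}, 1(1), 2002.

\bibitem[Beno\^{\i}t and Krishna(2001)]{BK2001}
J.-P. Beno\^{\i}t and V.~Krishna.
\newblock Multiple-object auctions with budget constrained bidders.
\newblock \emph{Review of Economic Studies}, 68(1):155--179, 2001.

\bibitem[Bhattacharya et~al.(2010)]{BCMX2010}
S.~Bhattacharya, V.~Conitzer, K.~Munagala, and L.~Xia.
\newblock Incentive compatible budget elicitation in multi-unit auctions.
\newblock In \emph{Proceedings of SODA'10}, pages 554--572, 2010.

\bibitem[Chen et~al.(2022)]{CHMY2022}
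Z.~Chen, Z.~Huang, D.~Majdi, and Z.~Yan.
\newblock Strong revenue (non-)monotonicity of single-parameter auctions.
\newblock \emph{arXiv: 2205.08062}, 2022.

\bibitem[Conitzer et~al.(2022)]{CKPSSSW2022}
V.~Conitzer, C.~Kroer, D.~Panigrahi, O.~Schrijvers, N.~E. Stier-Moses, E.~Sodomka, and C.~A. Wilkens.
\newblock Pacing equilibrium in first price auction markets.
\newblock \emph{Management Science}, 68(12), 2022.

\bibitem[Dobzinski and Paes~Leme(2014)]{DL2014}
S.~Dobzinski and R.~Paes~Leme.
\newblock Efficiency guarantees in auctions with budgets.
\newblock In \emph{Proceedings of ICALP'14}, pages 392--404, 2014.

\bibitem[Dobzinski et~al.(2012)]{DLN2012}
S.~Dobzinski, R.~Lavi, and N.~Nisan.
\newblock Multi-unit auctions with budget limits.
\newblock \emph{Games and Economic Behavior}, 74(2):486--503, 2012.

\bibitem[Dughmi et~al.(2012)]{DRS2012}
S.~Dughmi, T.~Roughgarden, and M.~Sundararajan.
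\newblock Revenue submodularity.
\newblock \emph{Theory of Computing}, 8(5):95--119, 2012.

\bibitem[Edmonds(1970)]{E1970}
J.~Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem[Fiat et~al.(2011)]{FLSS2011}
A.~Fiat, S.~Leonardi, J.~Saia, and P.~Sankowski.
\newblock Single valued combinatorial auctions with budgets.
\newblock In \emph{Proceedings of EC'11}, 2011.

\bibitem[Goel et~al.(2014)]{GMP2014}
G.~Goel, V.~Mirrokni, and R.~Paes~Leme.
\newblock Clinching auctions beyond hard budget constraints.
\newblock In \emph{Proceedings of EC'14}, 2014.

\bibitem[Goel et~al.(2015)]{GMP2015}
G.~Goel, V.~Mirrokni, and R.~Paes~Leme.
\newblock Polyhedral clinching auctions and the AdWords polytope.
\newblock \emph{Journal of the ACM}, 62(3), 2015.

\bibitem[Goel et~al.(2020)]{GMP2020}
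G.~Goel, V.~Mirrokni, and R.~Paes~Leme.
\newblock Clinching auctions with online supply.
\newblock \emph{Games and Economic Behavior}, 123:342--358, 2020.

\bibitem[Hartline(2026)]{H2026}
J.~D. Hartline.
\newblock Revenue non-monotonicity in matching markets.
\newblock \emph{arXiv: 2602.20439}, 2026.

\bibitem[Hartline and Roughgarden(2009)]{HR2009}
J.~D. Hartline and T.~Roughgarden.
\newblock Simple versus optimal mechanisms.
\newblock In \emph{Proceedings of EC'09}, 2009.

\bibitem[Hirai and Sato(2025)]{HS2025}
H.~Hirai and R.~Sato.
\newblock Polyhedral clinching auctions for indivisible goods.
\newblock \emph{ACM Transactions on Economics and Computation}, 13(1):4:1--4:30, 2025.

\bibitem[Jain and Vazirani(2010)]{JV2010}
K.~Jain and V.~V. Vazirani.
\newblock Eisenberg--Gale markets: Algorithms and game-theoretic properties.
\newblock \emph{Games and Economic Behavior}, 70(1):84--106, 2010.

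\bibitem[Lu and Xiao(2015)]{LX2015}
P.~Lu and T.~Xiao.
\newblock Improved efficiency guarantees in auctions with budgets.
\newblock In \emph{Proceedings of EC'15}, pages 397--413, 2015.

\bibitem[Myerson(1981)]{M1981}
R.~B. Myerson.
\newblock Optimal auction design.
\newblock \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Rastegari et~al.(2011)]{RCL2011}
B.~Rastegari, A.~Condon, and K.~Leyton-Brown.
\newblock Revenue monotonicity in deterministic, dominant-strategy combinatorial auctions.
\newblock \emph{Artificial Intelligence}, 175(2):441--456, 2011.

\bibitem[Sato(2023)]{S2023}
R.~Sato.
\newblock Polyhedral clinching auctions with a single sample.
\newblock \emph{arXiv: 2302.03458}, 2023.

\bibitem[Sato(2025)]{S2025}
R.~Sato.
\newblock Liquid welfare and revenue monotonicity in adaptive clinching auctions.
\newblock arXiv preprint, February 2025. Extended abstract in \emph{Proceedings of AAMAS'25}.

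\bibitem[Xiao et~al.(2022)]{XSK2022}
M.~Xiao, Y.~Song, and B.~Khoussainov.
\newblock Multi-unit auction in social networks with budgets.
\newblock In \emph{Proceedings of AAAI'22}, pages 5228--5235, 2022.

\bibitem[Zhang et~al.(2026)]{ZLSZXH2026}
C.~Zhang, Y.~Li, E.~Shi, M.~Zhang, L.~Xia, and Q.~Han.
\newblock Sybil-proofness of generalized adaptive clinching and implications for blockchain mechanism design.
\newblock \emph{arXiv: 2610.36629}, 2026.

\end{thebibliography}

\appendix
\section{Omitted Proofs}
\subsection{Proof of Lemma~\ref{lem:test}}
A scaled matroid clearly satisfies the condition. Conversely, assume the condition and let $E_\alpha:=\{a\mid f(a)=\alpha\}$. On $E_\alpha$, the function $f/\alpha$ is submodular with increments in $\{0,1\}$, so it is a matroid rank function.

Call a set $D$ additive if $f(D)=\sum_{a\in D}f(a)$. Subsets of additive sets are additive. If $C$ is a minimal non-additive set, then $f(a\mid C-a)=0$ for each $a\in C$. Hence $f(a)=\sum_{b\in C}f(b)-f(C)$ does not depend on $a\in C$, and $C$ lies in a single $E_\alpha$. Given $D\subseteq E$, choose a basis of each $D\cap E_\alpha$. The union of these bases contains no minimal non-additive set, so it is additive. Thus $f(D)\geq\sum_\alpha f(D\cap E_\alpha)$. The reverse inequality follows from submodularity.

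\subsection{Proof of Theorem~\ref{thm:properties}}
(i) For $p\leq p_0$, we have $H(\{i\})=B_i/p$. Any larger set $U\ni i$ has $H(U)\geq B_i/p$, because $B_k/p\geq f(N)$ for all $k$. So $H\geq0$, $d_i=B_i/p$, and $x_i=f(N)-f(N-i)$ in this range.

In line~3, $p\,\partial_pH(U)=-d(U)\geq-|U|\,H(U)$, so $p^{|U|}H(U)$ is non-decreasing. In line~4, $H(U)$ changes only if $k\in U$, and then it falls by $d_k\leq H(U)$. Hence $H\geq0$ at all times. Since $H(\emptyset)=0$, this gives $\Psi\geq0$, $F(\Psi)=f(N)$, and $H=h_\Psi$. By \eqref{eq:e}, $d=e(\Psi)$ and $x=\chi(\Psi)$.

As $d\geq0$, both $\Psi$ and $H$ are non-increasing. The amount
\[
x_i=\max_{U\ni i}\{f(N)-f(N\setminus U)-\Psi(U-i)\}
\]
is therefore non-decreasing, and it is unaffected when $i$ drops out. From that moment on, $d_i=0$ and $\Psi_i=x_i$ is constant. At the end, every bidder lies in a set with $H=0$. Such sets are closed under union, so $H(N)=0$. Together with $H\geq0$, this says that $\xf\in P$ and $\xf(N)=f(N)$. Thus $\xf$ is a base of every earlier $\Psi$.

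(ii) The identity holds for $p\leq p_0$, and $\partial_p(p\Psi_i)=\Psi_i-d_i=x_i$ in line~3. It gives $p\Psi_i\geq B_i$ and $p\,d_i=B_i-\int_0^p(x_i(p)-x_i(t))\,{\rm d}t\leq B_i$. Just before $i$ drops out, the last integral equals $\pf_i$.

(iii) The formulas for $S$ and the revenue follow from (i) and line~6. By (i) and (ii), $0\leq\pf_i\leq B_i$.

For IC and IR, let $\hat x_i(p)$ be the non-decreasing amount that $i$ would have clinched at price $p$ by staying active. A bid $u$ yields an amount $z\in[\hat x_i(u-),\hat x_i(u+)]$ and the payment $uz-\int_0^u\hat x_i(p)\,{\rm d}p$. The resulting utility is
\[
(v_i-u)z+\int_0^u\hat x_i(p)\,{\rm d}p\leq\int_0^{v_i}\hat x_i(p)\,{\rm d}p.
\]
Equality holds for $u=v_i$, and the right side is non-negative.

For PO, call $U$ tight if $\xf(U)=f(U)$. Tight sets are closed under union and intersection, and $N$ is tight. For each $k$ with $\pf_k<B_k$, let $T_k$ be the smallest tight set containing $k$. Suppose that $v_i<v_k$. After $i$ drops out, some $U\ni i$ has $H(U)=0$. We have $k\notin U$, since otherwise $d_k=0$ from then on and $\pf_k=B_k$ by (ii). The set $N\setminus U$ is tight, so $i\notin T_k$.

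Let $\lambda_i$ be the maximum of $\min_jv_j$ and all $v_k$ with $\pf_k<B_k$ and $i\in T_k$. Then $0<\lambda_i\leq v_i$, and $\lambda_i=v_i$ if $\pf_i<B_i$. Each upper level set of $\lambda$ is $N$ or a union of sets $T_k$, and hence is tight. So $\xf$ maximizes $\sum_i\lambda_ix_i$ over $P$.

Now let $(\xf+\Delta x,\pf+\Delta\pi)$ be an outcome in which each bidder gains $\Delta u_i:=v_i\Delta x_i-\Delta\pi_i\geq0$. If $\lambda_i<v_i$, then $\pf_i=B_i$ and so $\Delta\pi_i\leq0$. In all cases,
\[
\Delta\pi_i\leq\frac{\lambda_i}{v_i}\,\Delta\pi_i=\lambda_i\Delta x_i-\frac{\lambda_i}{v_i}\,\Delta u_i.
\]
Summing over $i$ gives $\Delta\pi(N)\leq-\sum_i(\lambda_i/v_i)\,\Delta u_i$. So the revenue cannot increase, and it strictly decreases if some bidder strictly gains. This proves PO.

\end{document}
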